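# Which Norms Admit a Randomized Partition Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized partition tree sorts each cell by a random, data-independent order and splits it at a random fractile. It works when a far point seldom falls between a query and its nearest neighbor. Gaussian projections provide such an order for $\ell_2$, and Cauchy projections do so for $\ell_1$. We ask which norms have such an order when arbitrary nonlinear rules are allowed. A uniformly random permutation puts the far point in the middle with probability $1/3$. We show that any order that beats $1/3$ by a constant, at a single distance ratio $r$, forces a $d$-dimensional norm to embed linearly into $L_{1/2}$ with distortion $2^{O(\log^* d)}/r$. Conversely, distortion $D$ yields an order with probability at most $\frac12\sqrt{Dr}$. For norms of type 2 we remove the iterated logarithm. In particular, for $\ell_p^d$ with $2\le p\le\infty$, the best possible probability is $\Theta(\min\{1,d^{1/2-1/p}r\})$, which Gaussian projection already attains.

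*Keywords:* Nearest Neighbor Search, Randomized Partition Tree, Random Order, Sketching, Cotype.

## 1 Introduction

Randomized partition (RP) trees answer nearest neighbor queries in linear space by routing the query to a single leaf. Their analysis rests on an estimate for three points, going back to Kleinberg [16]. Suppose that $\|q-x\|\le r\|q-y\|$. How likely is $y$ to fall between $q$ and $x$ when the points are sorted along a random direction? For $\ell_2$, Dasgupta and Sinha [10] proved the bound $r/2$. For $\ell_1$, Sinha [22] proposed Cauchy directions and arrived numerically at the bound $\frac45\sqrt r$. Wang and Dasgupta [23] later used RP trees for $\ell_1$ through a nonlinear embedding into $\ell_2$.

The tree uses a projection only to sort points. This suggests asking how far the step from $\ell_2$ to $\ell_1$ can be continued: *for which norms does some random order, linear or not, satisfy a three-point bound?* An order seems much easier to obtain than an embedding. It preserves no distances, and it has to succeed only on one triple at a time.

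We show that it is essentially no easier. For a $d$-dimensional normed space $X$, let $\omega_X(r)$ be the best three-point probability achievable at ratio $r$. Let $c$ be the least distortion of a linear embedding of $X$ into $L_{1/2}$. We prove that
$$\frac13-\left(\frac{2^{O(\log^* d)}}{c\,r}\right)^{1/6}\le\ \omega_X(r)\ \le\ \frac12\sqrt{c\,r}.\tag{1}$$
Here $\log^*$ is the iterated logarithm. Below the ratio $1/c$, a square-root bound of the kind in [22] holds. Once $r$ is well above $2^{O(\log^*d)}/c$, no order does appreciably better than shuffling the points. We also prove a dimension-free obstruction, cotype 2, which determines $\omega_X$ up to absolute constants for $\ell_p$ and Schatten-$p$ norms with $p\ge2$.

The closest earlier result is the theorem of Andoni, Krauthgamer and Razenshteyn [1] that norms with short sketches embed into $L_\alpha$ for $\alpha<1$. It followed sketching lower bounds for $\ell_p$ [2, 21]. Those results limit locality sensitive hashing (LSH). Orders are more general, since one can sort by hash values, whereas a position in an order is not a short sketch. Even after discretization there are $2^{O(d\log d)}$ positions, and comparing two of them by randomized communication costs about $\log d$ bits. Our main step converts an arbitrary order into an LSH family at a loss of only $2^{O(\log^*d)}$, after which [1] applies.

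Locality-sensitive orderings [6, 11] are a different notion: one order in a family must control all points between a given pair. Data-dependent partitions, such as those of [17], are outside our model. We know of no earlier characterization for the three-point property.

Section 2 defines trees based on random orders. Section 3 proves the general bounds, Section 4 evaluates them for specific norms, and Section 5 concludes.

## 2 Partition trees using random orders

Throughout, $X$ is a real normed space of finite dimension $d\ge2$, and $0<r\le1$. We write $[N]=\{0,\dots,N-1\}$. All implied constants are absolute.

### 2.1 Random orders and embeddings

A *random order* $\prec$ on $X$ assigns to each finite subset a distribution on its linear orders, consistently under restriction. We assume no linearity, continuity or efficiency. Its *three-point probability* is
$$\omega(r)=\sup\Pr(q\prec y\prec x\ \text{ or }\ x\prec y\prec q),$$
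where the supremum is over distinct $q,x,y$ with $\|q-x\|\le r\|q-y\|$. Let $\omega_X(r)$ be the infimum of $\omega(r)$ over all random orders. A uniformly random permutation shows that $\omega_X(r)\le1/3$.

For $0<\alpha\le2$, let $c_\alpha(X)$ be the infimum of those $D$ for which a linear map $T:X\to L_\alpha[0,1]$ satisfies
$$\|x\|\le\|Tx\|_\alpha\le D\|x\|\qquad\text{for all }x\in X.\tag{2}$$
Stable distributions give $c_\alpha(X)\le c_{\alpha'}(X)$ for $\alpha\le\alpha'\le2$.

### 2.2 The tree

As in [10, 22], cells are split recursively until they are small, and a query follows the splitting rules to one leaf. Only the source of the order changes.

**Algorithm 1** Splitting a cell by a random order

```
function ChooseRule(S)
1: Draw a fresh random order ≺
2: Draw β uniformly from [1/4, 3/4]
3: Let v be the point of S of rank ⌈β|S|⌉
4: return Rule(x) = (x ⪯ v)
```

Suppose $S$ contains the nearest neighbor $x$ of $q$. The rule separates them only if $v=x$ or $v$ lies between them. Each point is chosen as $v$ with probability at most $2/|S|$, so the split fails with probability at most
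$$\frac2{|S|}\Big(1+\sum_{y\in S\setminus\{x\}}\omega\Big(\frac{\|q-x\|}{\|q-y\|}\Big)\Big).$$
Bounds on $\omega$ proportional to $r$ and to $\sqrt r$ give the potential functions of [10] and [22], respectively.

A bound on $\omega$ is also necessary. Let the data consist of $x$ and many copies of $y$, with the copies ranked consecutively. Then the root separates $q$ from $x$ whenever $y$ lies between them.

## 3 Analysis of the three-point probability

We begin with the easy direction. For the converse, we surround each point by a random cloud and compare clouds by their positions in the order.

### 3.1 How does an embedding produce an order?

We sort lexicographically by random cuts, in the spirit of LSH forests [3] and the Mondrian process [20].

**Proposition 3.1.** *If (2) holds with $0<\alpha\le1$, then some random order has $\omega(r)\le\frac12(Dr)^\alpha$ for all $r$.*

*Proof.* Put $\rho(x,y)=\|Tx-Ty\|_\alpha^\alpha$. There is a $\sigma$-finite measure on cuts of $X$ under which the cuts separating $x$ from $y$ have measure $\rho(x,y)$. For $\alpha=1$, use the cuts $\{x:Tx(u)>\theta\}$ with measure $du\,d\theta$. For $\alpha<1$, use $\{x:\sin(\lambda Tx(u)+\theta)>0\}$, where $\lambda>0$ and $\theta\in[0,2\pi]$, with a suitable multiple of $\lambda^{-1-\alpha}du\,d\lambda\,d\theta$.

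Let cuts arrive over time as a Poisson process with this intensity. Each cut carries a fair coin that declares one side to be lower. Compare two points by the earliest cut that separates them. On every finite set, this almost surely defines a linear order.

The first cut that splits $\{q,x,y\}$ isolates one point. If it isolates $y$, then $y$ is not in the middle. Otherwise, $y$ is in the middle with probability $1/2$, according to the coin of the cut that separates the remaining pair. The cuts splitting the triple have measure half its $\rho$-perimeter, and those isolating $q$ or $x$ have measure $\rho(q,x)$. The probability is therefore
$$\frac{\rho(q,x)}{\rho(q,x)+\rho(x,y)+\rho(q,y)}\le\frac{\rho(q,x)}{2\rho(q,y)}\le\frac12(Dr)^\alpha.\qquad\square$$

### 3.2 Comparing clouds of points

A *prefix* of a linearly ordered set is a downward closed subset. The Kolmogorov distance between two finitely supported probability measures on the set is
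$$K(\mu,\nu)=\max_{P\text{ prefix}}|\mu(P)-\nu(P)|.$$
Let $Z$ be a finitely supported random vector in $X$, independent of the order. Let $\nu_q$ be the law of $q+Z$, and put $K_Z(q,y)=K(\nu_q,\nu_y)$. For a fixed order, $K_Z$ is a pseudometric bounded by 1.

The first lemma says that an order that beats $1/3$ must tell distant clouds apart.

**Lemma 3.2.** *If $s>0$ and $\|q-y\|\ge4s/r$, then*
$$2\,\mathbb E K_Z(q,y)\ge\tfrac13-\omega(r)-3\Pr(\|Z\|>s).$$

*Proof.* Draw $a,a',a''$ from $\nu_q$ and $b$ from $\nu_y$, all independently. Let $I$ be the closed order interval with endpoints $a,a'$. By symmetry, $\Pr(a''\in I)\ge1/3$. Since $I$ is a difference of two prefixes,
$$\Pr(b\in I)\ge\tfrac13-2\,\mathbb EK_Z(q,y).$$
Except with probability $3\Pr(\|Z\|>s)$, the noise vectors of $a,a',b$ all have norm at most $s$. In that case $\|a-a'\|\le2s$, while $b$ is at distance at least $4s/r-2s\ge2s/r$ from both $a$ and $a'$. For any such fixed $a,a',b$, the probability over the order that $b\in I$ is at most $\omega(r)$. $\square$

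The second lemma says that suitable noise hides a typical short step, whatever the order is.

**Lemma 3.3.** *Let $\sigma$ be a finitely supported distribution on $X$, and let $m\ge1$ be an integer. Let $Z$ be the sum of $m^3$ independent samples from $\sigma'=(\sigma+\delta_0)/2$. For every fixed order and every $q$,*
$$\mathbb E_{z\sim\sigma}K_Z(q,q+z)\le4/m.$$

*Proof.* Put $t=m^3$. Draw $z_0,\dots,z_t$ independently from $\sigma'$, and let $\bar\nu$ be the law of $q+z_0+\dots+z_t$. Fix a prefix $P$, and let $Y$ indicate that this sum lies in $P$. The variables
$$\mathbb E[Y\mid z_i]-\mathbb EY=\nu_{q+z_i}(P)-\bar\nu(P)$$
are identically distributed. They are the projections of $Y-\mathbb EY$ onto mutually orthogonal subspaces. By Bessel's inequality, each has second moment at most $\operatorname{Var}(Y)/(t+1)\le1/(4m^3)$.

We may work within the finite support of $\bar\nu$. For each $j\in[m]$, keep the smallest and the largest prefix whose $\bar\nu$-mass lies in $[j/m,(j+1)/m]$, if there are any. At most $2m$ prefixes are kept. Every prefix is sandwiched between two kept ones whose $\bar\nu$-masses differ by at most $1/m$. Hence
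$$\mathbb EK(\nu_{q+z_0},\bar\nu)\le\frac1m+\mathbb E\max_{P\text{ kept}}|\nu_{q+z_0}(P)-\bar\nu(P)|\le\frac1m+\sqrt{\frac{2m}{4m^3}}\le\frac2m.$$
The left side equals $\frac12K(\nu_q,\bar\nu)+\frac12\mathbb E_{z\sim\sigma}K(\nu_{q+z},\bar\nu)$. The triangle inequality completes the proof. $\square$

### 3.3 Hashing a cloud

We next select a point from the range of a distribution in a way that is stable in Kolmogorov distance. The recursion on dyadic levels comes from private interior point algorithms [4, 5, 9, 15]; see also the reproducible median of [12]. We prove the version we need.

**Lemma 3.4.** *For $N\ge2$, there is a random map $h_N$ from probability measures on $[N]$ to $[N]$ with the following properties.*

1. *Always $\min\operatorname{supp}\mu\le h_N(\mu)\le\max\operatorname{supp}\mu$.*
2. *For all $\mu,\nu$, we have $\Pr(h_N(\mu)\ne h_N(\nu))\le L_NK(\mu,\nu)$, where $L_N=2^{O(\log^*N)}$.*

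*Proof.* For $N\le4$, output the $\tau$-quantile for a uniform $\tau\in(0,1)$. This gives $L_N=3$.

For $N\ge5$, put $n=\lceil\log_2N\rceil$, so that $n+1<N$. Regard $\mu$ as a measure on $[2^n]$. The *blocks of level $\ell$* are the $2^\ell$ dyadic intervals of length $2^{n-\ell}$. Let $H_\mu(\ell)$ be the largest mass of such a block, and put $H_\mu(n+1)=0$. Write $\langle u\rangle=\min\{1,\max\{0,u\}\}$. Since $H_\mu$ is nonincreasing and $H_\mu(0)=1$, the formula
$$\mu'(\{\ell,\dots,n\})=\langle6H_\mu(\ell)-4\rangle$$
defines a probability measure on $[n+1]$. The masses of a block under $\mu$ and $\nu$ differ by at most $2K(\mu,\nu)$. Thus $K(\mu',\nu')\le12K(\mu,\nu)$.

Compute $\ell=h_{n+1}(\mu')$ recursively. By property 1,
$$H_\mu(\ell)>2/3\qquad\text{and}\qquad H_\mu(\ell+1)<5/6.$$
Let $J$ be the unique block of level $\ell$ with mass above $2/3$. If $\ell=n$, output its only point.

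Otherwise, write $J=[a_1,a_3)$, with halves $[a_1,a_2)$ and $[a_2,a_3)$. Put $w_\mu(a)=\min\{\mu([0,a)),1-\mu([0,a))\}$. The sequence
$$0,\ \mu([0,a_1)),\ \mu([0,a_2)),\ \mu([0,a_3)),\ 1$$
has all increments below $5/6$, so $w_\mu(a_i)>1/12$ for some $i$. Draw a fresh uniform $\tau\in(0,1/12)$, the same for all inputs. Output the first $a_i$ with $w_\mu(a_i)>\tau$. Property 1 holds because $w_\mu(a_i)>0$.

We claim property 2 with $L_N=12L_{n+1}+36$. We may assume that $K=K(\mu,\nu)<1/6$. The two inputs select different levels with probability at most $12L_{n+1}K$. If the levels agree, then so do the blocks, because $\nu(J)>1/3$. The outputs can then differ only if $\tau$ lies between $w_\mu(a_i)$ and $w_\nu(a_i)$ for some $i$. This has probability at most $36K$, which proves the claim. The recursion has depth $O(\log^*N)$. $\square$

**Corollary 3.5.** *For every integer $k\ge1$, there is a random map $g$ from probability measures on $[N]$ to $[N]$ such that*
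$$K(\mu,\nu)-2/k\le\Pr(g(\mu)\ne g(\nu))\le kL_NK(\mu,\nu).$$

*Proof.* Let $F_\mu$ be the distribution function of $\mu$. Draw $j$ uniformly from $[k]$, let $\mu^j$ have distribution function $\langle kF_\mu-j\rangle$, and put $g(\mu)=h_N(\mu^j)$. The upper bound follows from $K(\mu^j,\nu^j)\le kK(\mu,\nu)$.

For the lower bound, assume by symmetry that $F_\mu(a)-F_\nu(a)=K(\mu,\nu)$ for some $a$. At least $kK(\mu,\nu)-2$ values of $j$ satisfy $kF_\nu(a)\le j\le kF_\mu(a)-1$. For these, $\mu^j$ is supported at or below $a$, and $\nu^j$ is supported above $a$. Hence $g(\mu)\le a<g(\nu)$. $\square$

### 3.4 From an order to an embedding

We can now prove the main reduction.

**Theorem 3.6.** *Suppose a random order on $X$ has $\omega(r)\le1/3-\gamma$ for some $r$ and some $\gamma>0$. Then there are a number $D\le2^{O(\log^*d)}/(\gamma^6r)$ and a random map $f$ from $X$ to a countable set such that*
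$$\Pr(f(x)=f(y))\ge0.9\ \text{ if }\|x-y\|\le1,\qquad\Pr(f(x)=f(y))\le0.05\ \text{ if }\|x-y\|\ge D.$$

*Proof.* **Parameters.** Using an Auerbach basis, identify $X$ with $\mathbb R^d$ so that $\|x\|_\infty\le\|x\|\le\|x\|_1$. Let $L$ be the maximum of $L_N$ over $N\le(5d^4)^d$. Then $L=2^{O(\log^*d)}$. Put
$$k=\lceil8/\gamma\rceil,\qquad m=\lceil2400kL/\gamma\rceil,\qquad D=9m^3/r.$$
This $D$ has the required size.

If $m>d$, hash to the cells of a randomly shifted grid of side $10d$. Points at distance at most 1 are separated with probability at most $0.1$, and cells have diameter at most $10d^2<D$. So assume $m\le d$, and put
$$s=2dm^3,\qquad M=d^2m,\qquad B=\{z\in\mathbb Z^d:\|z\|\le2d\}.$$
Call a random map $f$ from $\mathbb Z^d$ to a countable set *admissible* if

- $\psi_f(v)=\Pr(f(q)\ne f(q+v))$ does not depend on $q$, and
- $\psi_f(v)\ge\gamma/4$ whenever $\|v\|\ge4s/r$.

**A hash for one distribution of short steps.** We claim that for every distribution $\sigma$ on $B$, some admissible $f$ satisfies
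$$\mathbb E_{z\sim\sigma}\psi_f(z)\le\gamma/400.\tag{3}$$
Take $Z$ from Lemma 3.3, so that $\|Z\|\le s$. All clouds $\nu_b$ with $b\in[M]^d$ lie in one box of $N=(M+2s)^d\le(5d^4)^d$ lattice points. Identify this box with $[N]$ by sorting it with $\prec$. Independently, draw $g$ from Corollary 3.5 and a uniform shift $u\in[M]^d$. For $q\in\mathbb Z^d$, write $q+u=Ma(q)+b(q)$ with $a(q)\in\mathbb Z^d$ and $b(q)\in[M]^d$. Define
$$f(q)=\big(a(q),\,g(\nu_{b(q)})\big).$$

The point $b(q)$ is uniform in $[M]^d$. We have $a(q+v)=a(q)$ exactly when $b(q)+v\in[M]^d$, and in that case $b(q+v)=b(q)+v$. Thus the separation probability depends only on $v$.

Suppose $\|v\|\ge4s/r$, and condition on $u$. Either the first components differ, or Lemma 3.2 and Corollary 3.5 show that the second components differ with probability at least $\gamma/2-2/k\ge\gamma/4$. Hence $f$ is admissible.

For $z\in B$, the first components differ with probability at most $\|z\|_1/M\le2/m$. By Corollary 3.5 and Lemma 3.3,
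$$\mathbb E_{z\sim\sigma}\psi_f(z)\le\frac2m+\frac{4kL}m\le\frac{6kL}m\le\frac\gamma{400}.$$
This proves (3).

**A hash for all short steps.** Mixtures of admissible maps are admissible, so the vectors $(\psi_f(z))_{z\in B}$ form a convex subset of $\mathbb R^B$. Suppose this set misses the open convex set of vectors whose coordinates are all below $\gamma/200$. A separating functional then has nonnegative coefficients. After normalization, it is a distribution $\sigma$ with $\mathbb E_\sigma\psi_f\ge\gamma/200$ for all admissible $f$, contradicting (3). So some admissible $f$ has $\psi_f<\gamma/200$ on all of $B$.

**Amplification and rounding.** Concatenate $\lceil12/\gamma\rceil\le13/\gamma$ independent copies of this map. Lattice points differing by an element of $B$ are separated with probability at most $13/200<0.1$. Lattice points at distance at least $4s/r$ collide with probability at most $e^{-3}<0.05$.

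Finally, hash $x\in X$ by applying the concatenated map to the coordinatewise rounding of $d\cdot x$. Rounding moves a point by at most $d/2$ in norm. If $\|x-y\|\le1$, the rounded points differ by an element of $B$. If $\|x-y\|\ge D$, they are at distance at least $dD-d\ge4s/r$. $\square$

We use the following result of Andoni, Krauthgamer and Razenshteyn [1, Theorems 1.2 and 1.3]. Suppose that public-coin sketches of $b$ bits distinguish $\|x-y\|\le1$ from $\|x-y\|>D$ with success probability $0.9$, where $D>1$. Then $X$ embeds linearly into $\ell_{1-\varepsilon}$ with distortion $O(bD/\varepsilon)$ for every $0<\varepsilon<1/3$. It also embeds linearly into $\ell_1$ with distortion $O(bD\log d)$.

**Theorem 3.7.** *For every $d$-dimensional normed space $X$, every $0<\alpha<1$ and every $r$,*
$$\frac13-\left(\frac{2^{O(\log^*d)}}{(1-\alpha)\,c_\alpha(X)\,r}\right)^{1/6}\le\ \omega_X(r)\ \le\ \frac12\big(c_\alpha(X)\,r\big)^\alpha.$$
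*For $\alpha=1$, the same holds with $1/(1-\alpha)$ replaced by $\log d$.*

*Proof.* The upper bound is Proposition 3.1. For the lower bound, take any order with $\gamma=1/3-\omega(r)>0$. Give each value of the map in Theorem 3.6 an independent random 5-bit label. Testing labels for equality errs with probability at most $0.1$ on near pairs, and at most $0.05+1/32<0.1$ on far pairs. The cited result, with $\varepsilon=(1-\alpha)/4$, gives
$$c_\alpha(X)\le c_{1-\varepsilon}(X)\le\frac{2^{O(\log^*d)}}{(1-\alpha)\gamma^6r}.$$
Solving for $\gamma$ proves the bound. For $\alpha=1$, use the embedding into $\ell_1$. $\square$

Taking $\alpha=1/2$ gives (1). The theorem also shows that weak guarantees improve themselves. If one order has $\omega(r_0)\le0.33$, then for each $\alpha<1$ another has $\omega(r)\le(Cr/r_0)^\alpha$ for all $r$, where $C=2^{O(\log^*d)}/(1-\alpha)$.

### 3.5 A dimension-free obstruction

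For clouds made of random signed sums, hashing can be avoided. The next lemma uses the dyadic argument of Christ and Kiselev [8]. The comparison of signed sums with long coordinate steps follows the pattern of metric cotype [19]. Below, $\varepsilon$ is uniform in $\{-1,1\}^n$.

**Lemma 3.8.** *Fix any linear order on $\{-1,1\}^n$, and let $A_i=\max_{P\text{ prefix}}|\mathbb E[\varepsilon_i1_P]|$. Then $(\sum_iA_i^2)^{1/2}\le7$.*

*Proof.* For $1\le j\le n$, divide the ordered cube into $2^j$ consecutive blocks of equal size. For such a block $I$, put $a(I)=\mathbb E[\varepsilon1_I]\in\mathbb R^n$. For every Euclidean unit vector $\theta$, Hölder's inequality gives
$$\theta^\top a(I)\le\big(\mathbb E(\theta^\top\varepsilon)^4\big)^{1/4}2^{-3j/4}\le3^{1/4}2^{-3j/4}.$$
Summing over the blocks of level $j$, we get $\sum_I\|a(I)\|_2^2\le\sqrt3\,2^{-j/2}$.

A proper prefix is a disjoint union of at most one block from each level, and the whole cube contributes zero. Hence
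$$A_i\le\sum_{j=1}^n\Big(\sum_{I\text{ of level }j}a_i(I)^2\Big)^{1/2}.$$
By Minkowski's inequality, $(\sum_iA_i^2)^{1/2}\le3^{1/4}\sum_{j\ge1}2^{-j/4}<7$. $\square$

**Theorem 3.9.** *Suppose a random order on $X$ has $\omega(r)\le1/3-\gamma$ with $\gamma>0$. For any unit vectors $v_1,\dots,v_n$, not necessarily distinct,*
$$\sqrt n\le\frac{84}{\gamma r}\max_\varepsilon\Big\|\sum_i\varepsilon_iv_i\Big\|\qquad\text{and}\qquad\sqrt n\le\frac{1008}{\gamma^2r}\,\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|.$$

*Proof.* Put $W=\sum_j\varepsilon_jv_j$ and $Z_i=\sum_{j\ne i}\varepsilon_jv_j$. Fix the order and a point $q$. Order the cube by the position of $q+W$, breaking ties arbitrarily. Every prefix $P$ of $X$ pulls back to a prefix of the cube, and
$$\Pr(q+v_i+Z_i\in P)-\Pr(q-v_i+Z_i\in P)=2\,\mathbb E[\varepsilon_i1_P(q+W)].$$
Lemma 3.8 and Cauchy–Schwarz therefore give
$$\frac1n\sum_iK_{Z_i}(q-v_i,q+v_i)\le\frac{14}{\sqrt n}.\tag{4}$$

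Let $s\ge1$ and $m=\lceil2s/r\rceil\le3s/r$. Take $q=2\sum_ju_jv_j$, where $u$ is uniform in $[M]^n$ and independent of the order. For $l\in[m]$, the law of $q+2lv_i$ is within total variation distance $m/M$ of the law of $q$. By the triangle inequality and (4),
$$\frac1n\sum_i\mathbb EK_{Z_i}\big(q-v_i,\ q+(2m-1)v_i\big)\le\frac{14m}{\sqrt n}+\frac{m^2}M.$$
Each pair on the left is at distance $2m\ge4s/r$. Applying Lemma 3.2 and letting $M\to\infty$, we obtain
$$\gamma\le\frac{84s}{r\sqrt n}+3\max_i\Pr(\|Z_i\|>s).\tag{5}$$

Both $Z_i$ and $\varepsilon_iv_i$ are conditional expectations of $W$. Thus $\|Z_i\|\le\max\|W\|$, $\mathbb E\|Z_i\|\le\mathbb E\|W\|$ and $\mathbb E\|W\|\ge1$. Taking $s=\max\|W\|$ in (5) gives the first inequality. Taking $s=6\,\mathbb E\|W\|/\gamma$ makes the last term at most $\gamma/2$, by Markov's inequality, and gives the second. $\square$

Let $\xi_j$ be independent standard Gaussians. The type 2 and cotype 2 constants $T_2(X)$ and $C_2(X)$ are the least numbers such that, for all finite families in $X$,
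$$C_2(X)^{-2}\sum_j\|x_j\|^2\le\mathbb E\Big\|\sum_j\xi_jx_j\Big\|^2\le T_2(X)^2\sum_j\|x_j\|^2.$$
Kwapień's theorem [18] states that $c_2(X)\le T_2(X)C_2(X)$.

**Corollary 3.10.** *Under the hypothesis of Theorem 3.9,*
$$C_2(X)\le\frac{1008}{\gamma^2r}\qquad\text{and}\qquad c_2(X)\le\frac{1008\,T_2(X)}{\gamma^2r}.$$

*Proof.* Given nonzero vectors $x_j$, apply the second inequality of Theorem 3.9 to $\lfloor t\|x_j\|^2\rfloor$ copies of each $x_j/\|x_j\|$. Divide by $\sqrt t$ and let $t\to\infty$. The left side tends to $(\sum_j\|x_j\|^2)^{1/2}$. The normalized expectation tends to $\mathbb E\|\sum_j\xi_jx_j\|$, by the central limit theorem and the boundedness of second moments. This bounds $C_2(X)$, and Kwapień's theorem bounds $c_2(X)$. $\square$

So among norms with bounded type 2 constant, a dimension-free three-point bound exists exactly for those within bounded distortion of Euclidean space.

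## 4 Evaluation for specific norms

For $1\le p\le2$ we have $c_1(\ell_p^d)=1$, so Proposition 3.1 gives $\omega_X(r)\le r/2$. For $p>2$ the dimension must appear, and no nonlinear rule improves on Gaussian projection by more than a constant factor.

**Corollary 4.1.** *Let $X=\ell_p^d$ with $2\le p\le\infty$, and put $\Delta=d^{1/2-1/p}$. Then*
$$\omega_X(r)\ge\frac13-\frac{84}{\Delta r}\qquad\text{and}\qquad\omega_X(r)=\Theta(\min\{1,\Delta r\}).$$

*Proof.* The first claim is Theorem 3.9 for the coordinate vectors. For the upper bound, note that $\|x\|_p\le\|x\|_2\le\Delta\|x\|_p$. Gaussian projection has three-point probability at most half the Euclidean ratio whenever that ratio is at most 1 [10, Corollary 2]. This gives $\Delta r/2$ when $\Delta r\le1$.

For the matching lower bound, fix any random order. Divide a line segment avoiding $y$ into $k$ equal pieces. If $y$ lies between the endpoints in the order, then it lies between the endpoints of some piece.

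Suppose $\Delta\ge1008$, and put $r_0=504/\Delta\le1/2$. The first claim gives $\omega(r_0)\ge1/6$, which settles $r\ge r_0$. In a triple of ratio at most $r_0$, the point $y$ is at distance at least $\|q-y\|/2$ from the segment $[q,x]$. For $r<r_0$, take $k=\lceil2r_0/r\rceil\le3r_0/r$. Then $\omega(r_0)\le k\,\omega(r)$, so $\omega(r)\ge r/(18r_0)=\Omega(\Delta r)$.

Suppose instead that $\Delta<1008$. One of $0,e_1,e_2$ lies between the other two with probability at least $1/3$. The opposite side of this triangle has length at most 2 and is at distance at least $1/2$ from that point. Taking $k=\lceil4/r\rceil$ gives $\omega(r)\ge r/15=\Omega(\Delta r)$. $\square$

Now consider $n\times n$ matrices under the Schatten-$p$ norm, the $\ell_p$ norm of the singular values. For $p<2$ these spaces have cotype 2, so the general theorem is needed.

**Corollary 4.2.** *Let $X$ be the Schatten-$p$ space of $n\times n$ matrices, $n\ge2$, and put $\Delta=n^{|1/p-1/2|}$. Then $\omega_X(r)\le\Delta r/2$. For $p\ge2$, we have $\omega_X(r)=\Theta(\min\{1,\Delta r\})$. For $1\le p<2$,*
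$$\omega_X(r)\ge\frac13-\left(\frac{2^{O(\log^*n)}}{\Delta r}\right)^{1/6}.$$

*Proof.* Comparison with the Frobenius norm gives $c_1(X)\le c_2(X)\le\Delta$, and hence the upper bound. For $p\ge2$, apply Corollary 4.1 to the diagonal matrices.

For $p<2$, it suffices by (1) to show that $c_{1/2}(X)=\Omega(\Delta)$. This is a standard computation; the analogous bound for the trace norm in $L_1$ is due to Pisier (see [1]). Let $G$ be a standard Gaussian matrix, let $\xi,\eta$ be independent standard Gaussian vectors, and put $\kappa=\mathbb E|\xi_1|^{1/2}$. If a matrix $U$ has singular values $\lambda_i$ with $\sum_i\lambda_i^2=1$, then concavity gives
$$\mathbb E|\xi^\top U\eta|^{1/2}=\kappa\,\mathbb E\Big(\sum_i\lambda_i^2\eta_i^2\Big)^{1/4}\ge\kappa^2=\kappa\,\mathbb E|\operatorname{tr}(U^\top G)|^{1/2}.$$
By homogeneity, the inequality between the outer terms holds for all $U$.

A map $T$ satisfying (2) with $\alpha=1/2$ has the form $Tx(u)=\operatorname{tr}(U_u^\top x)$. Integrating over $u$ yields
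$$\kappa\,\mathbb E\|G\|^{1/2}\le\sqrt D\;\mathbb E\|\xi\eta^\top\|^{1/2}\le\sqrt{Dn}.$$
With constant probability, $\|G\|_F=\Omega(n)$ and $\|G\|_{\rm op}=O(\sqrt n)$. On this event, $\|G\|^p\ge\|G\|_F^2/\|G\|_{\rm op}^{2-p}=\Omega(n^{1+p/2})$. Hence $D=\Omega(n^{1/p-1/2})$. $\square$

Together with Section 2.2, these bounds give concrete failures. In $\ell_\infty^d$ with $d$ large, every tree built by Algorithm 1 fails with probability at least $1/4$ on some instance whose nearest neighbor is $\Omega(\sqrt d)$ times closer than all other data. For the trace norm, the same holds with the factor $\sqrt n/2^{O(\log^*n)}$.

## 5 Conclusion

Up to a factor $2^{O(\log^*d)}$ in the distance ratio, a norm has a random order with a nontrivial three-point guarantee exactly when it embeds linearly into $L_\alpha$ for $\alpha<1$. The norms reached by stable distributions are therefore essentially the only ones on which these trees can have such a guarantee. Going substantially further requires orders that depend on the data.

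For norms of type 2 the iterated logarithm is unnecessary. We have not determined whether it is needed in general. A dependence on $\log^*$ is unavoidable for private interior points [5], and the Johnson–Lindenstrauss property comes similarly close to characterizing Hilbert space without doing so [14]. Either answer seems possible.
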